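# A Smooth Newton Method for Degenerate Nonlinear Programs with Nonsingular Reduced Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moraru rewrote the Karush-Kuhn-Tucker (KKT) system as a system of smooth equations and proved local primal superlinear convergence of the classical Newton method under linear independence, strict complementarity and second order sufficiency. We assume instead that the reduced Hessian of the Lagrangian is nonsingular for every index set lying between the strongly active and the active constraints.

Under linear independence, the same iteration then keeps its primal Q-superlinear rate without strict complementarity, which answers the question left open in that paper. If the second derivatives are Lipschitz continuous, one more unknown $t$ and one more polynomial equation remove the constraint qualification as well. From a nearby start, with $t_0$ computed from the residual, the pairs $(x^k,t_k)$ converge Q-superlinearly and the dual iterates converge to a Lagrange multiplier.

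Each step solves one linear system. An auxiliary variable that lands exactly on zero is reset. For reformulations by power functions this affects only a null set of starting points, and a safeguard that acts finitely often makes the primal-dual rate R-quadratic.

**Keywords:** nonlinear programming, KKT conditions, smooth reformulation, degenerate solution, Newton method, primal superlinear convergence.

## 1 Introduction

This paper deals with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0,\ \ i=1,\dots,m, \tag{1}$$

with $f,g_i\in C^2(\mathbb R^n)$. Put $G=(g_1,\dots,g_m)^T$, $L(x,\lambda)=f(x)-\lambda^TG(x)$ and $H(x,\lambda)=\nabla^2_{xx}L(x,\lambda)$. We fix a solution $(x^*,\lambda^*)$ of the KKT system

$$\nabla_xL(x,\lambda)=0,\qquad G(x)\ge0,\qquad \lambda\ge0,\qquad \lambda^TG(x)=0, \tag{2}$$

and write $H^*=H(x^*,\lambda^*)$,

$$\mathcal A=\{i:g_i(x^*)=0\},\qquad \mathcal A_+=\{i:\lambda_i^*>0\},\qquad \mathcal A_0=\mathcal A\setminus\mathcal A_+,$$

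$$\mathcal W=\{W:\mathcal A_+\subseteq W\subseteq\mathcal A\},\qquad T_W=\{h:\nabla g_i(x^*)^Th=0,\ i\in W\}.$$

Moraru [1], following a parametrization of complementarity used in [2, 3, 4], replaced (2) by the smooth equations

$$\nabla_xL(x,\lambda)=0,\qquad u(y_i)=g_i(x),\qquad v(y_i)=\lambda_i,\quad i=1,\dots,m. \tag{3}$$

Here $u$ and $v$ are nonnegative functions that vanish on opposite half-lines. The main result of [1], its Theorem 2, says that the primal iterates of Newton's method for (3) converge locally Q-superlinearly under three hypotheses.

**Assumption A1.** The vectors $\nabla g_i(x^*)$, $i\in\mathcal A$, are linearly independent.

**Assumption A2.** Complementarity is strict: $\mathcal A_0=\emptyset$.

**Assumption A3.** $H^*$ is positive definite on $T_{\mathcal A}$.

Whether A2 can be relaxed is posed in [1] as an open question. The obstacle is that the Jacobian of (3) is singular at the solution as soon as A1 or A2 fails. We shall work with the following condition.

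**Assumption B.** For every $W\in\mathcal W$, the only vector $h\in T_W$ with $H^*h\perp T_W$ is $h=0$.

Assumption B contains no constraint qualification, no strict complementarity and no sign condition on $H^*$. It holds if $H^*$ is positive definite on $T_{\mathcal A_+}$, and in particular under A2 and A3.

We shall also refer to the second order sufficient condition (SOSC). It requires $h^TH^*h>0$ for all nonzero $h\in T_{\mathcal A_+}$ with $\nabla g_i(x^*)^Th\ge0$, $i\in\mathcal A_0$.

Degenerate solutions have been approached in several ways.

- *Newton's method for smooth equations.* For smooth reformulations of complementarity without A2, the available results give a linear rate [5, 6]. Without A1, the iterates tend to be attracted to critical multipliers and the rate is again linear [7].
- *Semismooth Newton methods.* These are superlinear without A2, but their standard theory needs A1 [7, 8].
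- *Methods with inequality constrained subproblems.* Stabilized sequential quadratic programming (SQP) [9, 10] needs only SOSC [11] and solves a quadratic program at each step. Wu, Wang and Hu [12] recently showed that its primal sequence need not be Q-superlinear. By correcting the multipliers they obtained a primal Q-quadratic rate under SOSC and Lipschitz second derivatives. The LP-Newton method [13] works under error bound conditions and solves a linear program at each step.
- *Methods that estimate the active set.* Under SOSC they reduce the local work to linear systems after a threshold test has identified $\mathcal A$ [14, 15, 16]. In [15] the rank of the active gradients is estimated too.

We show that the undamped Newton method on one fixed smooth system can be superlinear without A1 and A2. Theorem 2 treats system (3) itself under A1 and B. Theorem 3, the main result, treats (3) with one extra unknown $t$, under B and Lipschitz second derivatives only. It gives Q-superlinear convergence of $(x^k,t_k)$ and convergence of $\lambda^k$ to a Lagrange multiplier. No inequality constrained subproblem, threshold or rank decision is involved.

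To our knowledge these are the first such local convergence theorems for the classical Newton method on a smooth reformulation of (2). Theorem 3 also covers minimizers at which no multiplier satisfies SOSC (Example 3), and Corollary 2 extends it to all points satisfying SOSC, at the price of one active set estimate. Without A1, our Q-rate concerns the pair $(x^k,t_k)$. For $x^k$ alone we then obtain R-rates, not the one-step rate of [12].

Some ingredients are borrowed. The linear system (13) below is the stabilized step of [9, 10] for a fixed set of equality constraints. Treating a regularization parameter as an unknown is familiar from smoothing Newton methods [17]. The argument for convergence of products of projections is classical [18]. The new points are the equation that generates the stabilization, and an analysis that allows the set of constraints in use to change arbitrarily within $\mathcal W$.

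Section 2 introduces the enlarged system and studies its Jacobian. The algorithm is stated in Section 3 and analysed in Section 4. Section 5 contains examples and Section 6 concludes.

Norms are Euclidean. A subscript $W$ selects components or rows, and a superscript $+$ marks the next iterate. The letter $C$ stands for constants that do not depend on the current point.

## 2 Smooth Reformulation of the Karush-Kuhn-Tucker System

Let $u,v:\mathbb R\to[0,\infty)$ have the following properties.

**P1.** $u=0$ on $(-\infty,0]$ and $v=0$ on $[0,\infty)$.

**P2.** $u,v\in C^1(\mathbb R)$, with $u'>0$ on $(0,\infty)$ and $v'<0$ on $(-\infty,0)$.

**P3.** Both functions take every value in $[0,\infty)$.

P1 and P2 follow from the requirements of [1]. P3, which is implicit there, serves only to make every KKT pair part of a solution of (3). We denote by $y^*$ the vector corresponding to $(x^*,\lambda^*)$. Thus $y_i^*<0$ on $\mathcal A_+$, $y_i^*=0$ on $\mathcal A_0$ and $y_i^*>0$ outside $\mathcal A$. The main example is given by the *power functions*

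$$u(\xi)=\max(\xi,0)^p,\qquad v(\xi)=\max(-\xi,0)^p,\qquad p\in\{2,3,\dots\}. \tag{4}$$

Let $U(y)$ and $V(y)$ be the vectors with components $u(y_i)$ and $v(y_i)$. We introduce a scalar unknown $t$, put

$$\theta=\theta(x,t)=\|x\|^2-t,\qquad \sigma=\sigma(x,t)=\theta+\theta^2, \tag{5}$$

and consider the square system

$$F(x,\lambda,y,t)=\begin{pmatrix}\nabla_xL(x,\lambda)\\ U(y)-G(x)-\sigma(x,t)\lambda\\ V(y)-\lambda\\ \sigma(x,t)\end{pmatrix}=0. \tag{6}$$

Because of the last equation, $(x,\lambda)$ solves (2) exactly when it is part of a solution of (6). The Jacobian is

$$F'=\begin{pmatrix}H&-G'(x)^T&0&0\\ -G'(x)-\lambda\sigma_x^T&-\sigma I&U'(y)&-\sigma_t\lambda\\ 0&-I&V'(y)&0\\ \sigma_x^T&0&0&\sigma_t\end{pmatrix},$$

where $\sigma_x=2(1+2\theta)x$ and $\sigma_t=-(1+2\theta)$.

Suppose that $|\theta|<1/2$ and that $y$ has no zero component. We call $W=W(y)=\{i:y_i<0\}$ the *working set*. Adding multiples of the last row to the second block removes the terms $\lambda\sigma_x^T$ and $\sigma_t\lambda$. The columns of $t$ and of each $y_i$ then contain exactly one nonzero entry. Eliminating these unknowns, and then the $\lambda_i$ with $i\notin W$, shows that $F'$ is nonsingular if and only if

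$$D_W=\begin{pmatrix}H(x,\lambda)&-J^T\\ J&\sigma I\end{pmatrix},\qquad J=G_W'(x), \tag{7}$$

is nonsingular. The same holds for the Jacobian of (3), with $\sigma=0$.

Let $J_*=G'_W(x^*)$, and let $Q$ be the orthogonal projector onto $\ker J_*^T$. Under A1 we have $Q=0$.

**Theorem 1.** *Under Assumption B there are $\varepsilon_1\in(0,1)$ and $C$ with the following property. Let $W\in\mathcal W$, $e=\|x-x^*\|$ and $e+\|\lambda-\lambda^*\|+|\sigma|\le\varepsilon_1$. Suppose that either*

*(i) $\sigma\ne0$ and $e^2\le\varepsilon_1|\sigma|$, or*

*(ii) $\sigma=0$ and A1 holds.*

*Then $D_W$ is nonsingular, and the solution of $D_W(h,\nu)=(b_1,b_2)$ satisfies*

$$\|h\|+\|(I-Q)\nu\|\le C\Big(\|b_1\|+\|b_2\|+\frac{e\|Qb_2\|}{|\sigma|}\Big), \tag{8}$$

$$\|Q\nu\|\le C\,\frac{\|Qb_2\|+e\|h\|}{|\sigma|}. \tag{9}$$

*In case (ii) both fractions are read as zero.*

**Proof.** As $\mathcal W$ is finite, we may fix $W$. Suppose that $\nu_1\in\operatorname{range}J_*$, $H^*h=J_*^T\nu_1$ and $J_*h=0$. Assumption B gives $h=0$, and then $\nu_1\in\ker J_*^T\cap\operatorname{range}J_*=\{0\}$. Hence

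$$\|h\|+\|\nu_1\|\le C\big(\|H^*h-J_*^T\nu_1\|+\|J_*h\|\big)\quad\text{for all } h\in\mathbb R^n,\ \nu_1\in\operatorname{range}J_*. \tag{10}$$

Now let $D_W(h,\nu)=(b_1,b_2)$, $\nu_0=Q\nu$ and $\nu_1=\nu-\nu_0$. Since $QJ_*=0$, the equations can be written as

$$\begin{aligned}H^*h-J_*^T\nu_1&=b_1+(H^*-H)h+(J-J_*)^T\nu,\\ J_*h&=(I-Q)\big[b_2-(J-J_*)h\big]-\sigma\nu_1,\\ \sigma\nu_0&=Qb_2-Q(J-J_*)h.\end{aligned}$$

We have $\|J-J_*\|\le Ce$, so in case (i) the third line gives (9). In case (ii), $\nu_0=0$.

Insert the first two lines in (10). For small $\varepsilon_1$, the terms containing $h$ and $\nu_1$ can be absorbed by the left side. This leaves

$$\|h\|+\|\nu_1\|\le C(\|b_1\|+\|b_2\|+e\|\nu_0\|).$$

In case (i), (9) gives $e\|\nu_0\|\le Ce\|Qb_2\|/|\sigma|+C\varepsilon_1\|h\|$, and the last term can be absorbed as well. This proves (8). Taking $b_1=0$ and $b_2=0$ shows that $D_W$ is nonsingular. ■

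## 3 Local Newton method

Consider a Newton step for (6) from a point with $|\theta|<1/2$ and no zero component in $y$. Put $d=x^+-x$. The linearization of the last equation gives

$$t^+=t+2x^Td+\frac{\sigma}{1+2\theta}, \tag{11}$$

and therefore

$$\theta^+=\|d\|^2+\frac{\theta^2}{1+2\theta}. \tag{12}$$

Since the linearization of $\sigma$ vanishes at the new point, that of the product $\sigma\lambda$ equals $\sigma(\lambda^+-\lambda)$. Define

$$s=G(x)+G'(x)d+\sigma(\lambda^+-\lambda).$$

The two middle blocks of the Newton system become

$$u(y_i)+u'(y_i)(y_i^+-y_i)=s_i,\qquad v(y_i)+v'(y_i)(y_i^+-y_i)=\lambda_i^+.$$

By P1, the pair $(x^+,\lambda^+)$ is therefore determined by

$$\begin{cases}H(x,\lambda)d+\nabla_xL(x,\lambda^+)=0,\\ g_i(x)+\nabla g_i(x)^Td+\sigma(\lambda_i^+-\lambda_i)=0,& i\in W(y),\\ \lambda_i^+=0,& i\notin W(y),\end{cases} \tag{13}$$

which is a linear system with the matrix $D_W$. The new auxiliary variables are

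$$y_i^+=y_i+\frac{\lambda_i^+-v(y_i)}{v'(y_i)}\ \ \text{ if } y_i<0,\qquad y_i^+=y_i+\frac{s_i-u(y_i)}{u'(y_i)}\ \ \text{ if } y_i>0. \tag{14}$$

The *target* of index $i$ is $\tau_i=\lambda_i^+$ if $y_i<0$, and $\tau_i=s_i$ if $y_i>0$. For the power functions, (14) reads

$$y_i^+=y_i\Big(1-\frac1p+\frac{\tau_i}{p|y_i|^p}\Big). \tag{15}$$

Only the signs of the $y_i$ enter (13). This is why slow or erratic behaviour of $y$ need not harm the other variables.

**Algorithm 1.** *Newton's method for system (6).*

**Step 1.** Choose $x^0,\lambda^0,t_0$ and a vector $y^0$ without zero components. Take $\kappa=0$. With the power functions, $\kappa=1/4$ is also allowed. Set $k=0$.

**Step 2.** Compute $x^{k+1},\lambda^{k+1}$ from (13), $t_{k+1}$ from (11) and $y^{k+1}$ from (14).

**Step 3.** If $|y_i^{k+1}|\le\kappa|y_i^k|$, replace $y_i^{k+1}$ by $-|y_i^k|/4$ when it is negative, and by $|y_i^k|/4$ otherwise. Increase $k$ by one and return to Step 2.

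We omit a stopping test and study the infinite sequence. Deleting $t$ and setting $\sigma=0$ and $\kappa=0$ gives the iteration of [1], completed by a rule for zero components. We call it the *basic method*.

**Remark 1.** For $\kappa=0$, Step 3 acts only when a component of $y$ is exactly zero, where the Jacobian has a zero column. For the power functions this is exceptional.

Indeed, fix $(x^0,\lambda^0,t_0)$. A list of working sets $W_0,\dots,W_{k-1}$ determines the targets of the first $k$ steps. For a given target, (15) is a nonconstant rational function on each half-line, so it is finite-to-one. For a given list, a first zero can thus occur at $y_i^k$ for only finitely many values of $y_i^0$. There are countably many lists. Hence, for $y^0$ outside a countable union of hyperplanes, Step 3 never acts and the iteration is exactly the classical Newton method. The same holds for the basic method.

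**Remark 2.** The proofs of Theorems 1–4 do not use the symmetry of $H$. They apply equally to KKT systems of variational inequalities, where $\nabla f$ is replaced by a mapping of the same smoothness.

## 4 Primal superlinear convergence

We first control the signs of the $y_i$ with $i\notin\mathcal A_0$.

**Lemma 1.** *There are $\eta>0$ and intervals $Y_i$, $i\notin\mathcal A_0$, with $y_i^*\in\operatorname{int}Y_i$ and $0\notin Y_i$, such that the set*

$$Y=\{y:\ y_i\in Y_i \text{ for } i\notin\mathcal A_0,\ \ y_i\ne0 \text{ for } i\in\mathcal A_0\}$$

*has the following property. If $y\in Y$, $\|\lambda^+-\lambda^*\|\le\eta$ and $\|s-G(x^*)\|\le\eta$, then (14) and Step 3 produce a vector in $Y$. For the power functions, each $Y_i$ can be a whole open half-line.*

**Proof.** Let $i\notin\mathcal A$, so that $u(y_i^*)=g_i(x^*)$ and $u'(y_i^*)>0$. On a small closed interval $Y_i$ centred at $y_i^*$, formula (14) and the continuity of $u'$ give

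$$|y_i^+-y_i^*|\le\tfrac12|y_i-y_i^*|+C|s_i-g_i(x^*)|.$$

Hence $y_i^+\in Y_i$ for small $\eta$, and Step 3 with $\kappa=0$ leaves it unchanged. The case $i\in\mathcal A_+$ is the same, with $v$ and $\lambda_i^+$.

For the power functions, a small $\eta$ makes the targets of all $i\notin\mathcal A_0$ positive. Then (15) and Step 3 preserve their signs. In all cases Step 3 leaves no zero component. ■

For $y\in Y$ we have $W(y)\in\mathcal W$. Nothing is required of the sign or size of $y_i$ for $i\in\mathcal A_0$.

For $W\in\mathcal W$, let $P_W$ be the orthogonal projection onto the affine set

$$M_W=\{\mu\in\mathbb R^m:\ \nabla_xL(x^*,\mu)=0,\ \ \mu_i=0\text{ for }i\notin W\}.$$

Every $M_W$ contains $\lambda^*$. At a point with working set $W$ we write

$$e=\|x-x^*\|,\qquad \ell=\|\lambda-\lambda^*\|,\qquad a=\|\lambda-P_W\lambda\|\le\ell,$$

and, when $\sigma\ne0$,

$$\pi=e+|\sigma|,\qquad q=e^2/|\sigma|,\qquad c=\pi+q.$$

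Let $\omega(e)$ be $e$ plus the largest oscillation of the Hessians of $f,g_1,\dots,g_m$ on the ball of radius $e$ about $x^*$. Then $\omega(e)\to0$ as $e\to0$, and $\omega(e)\le Ce$ if the Hessians are Lipschitz continuous.

The next lemma says that the dual step is the projection $P_W$, up to a small error.

**Lemma 2.** *Let Assumption B hold. In case (ii) of Theorem 1, the solution of (13) satisfies*

$$e^++\ell^+\le Ce\,(\omega(e)+\ell). \tag{16}$$

*In case (i), if the Hessians are Lipschitz continuous near $x^*$, it satisfies*

$$e^++\operatorname{dist}(\lambda^+,M_W)\le C\pi(a+q), \tag{17}$$

$$\|\lambda^+-P_W\lambda\|\le C(q+\pi a). \tag{18}$$

**Proof.** Put $\mu=P_W\lambda$, $h=x^+-x^*$ and $\nu=(\lambda^+-\mu)_W$. Both $\lambda^+$ and $\mu$ vanish outside $W$. So (13) is the system $D_W(h,\nu)=(b_1,b_2)$ with

$$b_1=H(x,\lambda)(x-x^*)-\nabla_xL(x,\mu),\qquad b_2=\big[J(x-x^*)-G_W(x)\big]+\sigma(\lambda-\mu)_W.$$

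Since $\nabla_xL(x^*,\mu)=0$,

$$b_1=\int_0^1\big[H(x,\lambda)-H(x^*+\xi(x-x^*),\mu)\big](x-x^*)\,d\xi,$$

and hence $\|b_1\|\le Ce(\omega(e)+a)$.

The bracket in $b_2$ is $O(e^2)$, because $G_W(x^*)=0$. The directions of $M_W$ are the vectors of $\ker J_*^T$ extended by zeros. Therefore $Q(\lambda-\mu)_W=0$ and $\operatorname{dist}(\lambda^+,M_W)=\|(I-Q)\nu\|$. It follows that

$$\|b_2\|\le Ce^2+|\sigma|a,\qquad \|Qb_2\|\le Ce^2.$$

In case (ii) we have $M_W=\{\lambda^*\}$ and $a=\ell$, so (8) gives (16).

In case (i), the right side of (8) is at most $C(\pi a+e^2+eq)$. Since $e^2+eq=\pi q$, this is (17). Next, (9) and the identity $e\pi/|\sigma|=q+e$ give

$$\|Q\nu\|\le Cq+C(q+e)(a+q)\le C(q+\pi a),$$

where we used $a,e,q\le1$. Together with (17), this proves (18). ■

We can now answer the question of [1].

**Theorem 2.** *Let A1 and B hold. There is $\varepsilon>0$ such that, whenever $\|x^0-x^*\|+\|\lambda^0-\lambda^*\|\le\varepsilon$ and $y^0\in Y$, all Newton matrices of the basic method are nonsingular, $(x^k,\lambda^k)\to(x^*,\lambda^*)$, and*

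$$\|x^{k+1}-x^*\|+\|\lambda^{k+1}-\lambda^*\|=o(\|x^k-x^*\|).$$

*If the Hessians are Lipschitz continuous near $x^*$, then $(x^k,\lambda^k)$ converges Q-quadratically. Conversely, A1 and B are necessary for the Newton matrix to be nonsingular at all such starting points.*

**Proof.** Let $e+\ell\le\varepsilon$ and $y\in Y$, with $\varepsilon$ small. Theorem 1 applies, and (16) gives $e^++\ell^+\le e/2$. Also $\|s-G(x^*)\|\le Ce$, so Lemma 1 keeps $y$ in $Y$. By induction, (16) holds at every step, and it implies both rates.

For the converse, start at $(x^*,\lambda^*,y^0)$. Every $W\in\mathcal W$ equals $W(y^0)$ for some $y^0\in Y$. If A1 fails, $D_{\mathcal A}$ has a null vector $(0,\nu)$ with $\nu\neq0$. If B fails for $W$ and $h\ne0$, then $H^*h=J_*^T\nu$ for some $\nu$, and $(h,\nu)$ is a null vector of $D_W$. ■

Under A1–A3, the set $Y$ is a neighbourhood of $y^*$ and Step 3 never acts. So Theorem 2 contains the main theorem of [1]. Its hypotheses are the usual ones for the semismooth Newton method with the min function [7], whose steps also have the form (13) with $\sigma=0$. The next theorem removes A1.

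**Theorem 3.** *Let Assumption B hold, and let the Hessians of $f,g_1,\dots,g_m$ be Lipschitz continuous near $x^*$. There is $\varepsilon>0$ such that, whenever $y^0\in Y$, $\theta_0=\|x^0\|^2-t_0\ne0$ and*

$$\|\lambda^0-\lambda^*\|+|\theta_0|+\frac{\|x^0-x^*\|^2}{|\theta_0|}\le\varepsilon, \tag{19}$$

*Algorithm 1 has the following properties.*

*(a) All its Newton matrices are nonsingular.*

*(b) $(x^k,t_k)$ converges Q-superlinearly to $(x^*,\|x^*\|^2)$. In particular, $x^k\to x^*$ R-superlinearly.*

*(c) $\lambda^k$ converges to a vector $\bar\lambda$ such that $(x^*,\bar\lambda)$ solves (2).*

**Proof.** *One step.* Suppose that $y\in Y$, $0<|\theta|\le1/10$ and $\ell+c\le\varepsilon_2$, where $\varepsilon_2\le\min(\varepsilon_1,1/5)$. Case (i) of Theorem 1 applies, so the Newton matrix is nonsingular. For small $\varepsilon_2$, (17) gives $e^+\le\pi/4$. Since $\big|\|d\|-e\big|\le e^+$,

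$$\tfrac34\pi\le\|d\|+|\sigma|\le\tfrac54\pi.$$

For $|\theta|\le1/10$, the number $\theta^2/(1+2\theta)$ lies between $\frac23\sigma^2$ and $\frac85\sigma^2$. Thus (12) gives $\frac3{16}\pi^2\le\theta^+\le\frac52\pi^2$, and so

$$0<\theta^+\le\tfrac1{10},\qquad \tfrac16\pi^2\le\sigma^+\le3\pi^2.$$

The lower bound on $\sigma^+$ and (17) yield $q^+\le C(a+q)^2$. Combining these facts with (17), (18) and the definition of $s$, we find a constant $K\ge1$ such that

$$\begin{aligned}\pi^+&\le K\pi(a+c),& c^+&\le K(a^2+c^2),\\ \|\lambda^+-P_W\lambda\|&\le Kc,& \|s-G(x^*)\|&\le K\pi.\end{aligned} \tag{20}$$

Keeping $K$ fixed, decrease $\varepsilon_2$ so that $K\varepsilon_2\le\eta$ and $\varepsilon_2\le1/(4K^2+2)$. Then $\ell^+\le\ell+Kc\le\eta$ and $\|s-G(x^*)\|\le\eta$. By Lemma 1, the new $y$ lies in $Y$.

*A decreasing quantity.* Since $\lambda^*\in M_W$, we have $\|P_W\lambda-\lambda^*\|^2=\ell^2-a^2$. For $\ell>0$,

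$$\sqrt{\ell^2-a^2}\le\ell-\frac{a^2}{2\ell}\le\ell-(2K^2+1)a^2.$$

The outer inequality is trivial for $\ell=0$. Using (20) and $c\le1/(4K)$, we obtain

$$\ell^+\le\ell-(2K^2+1)a^2+Kc,\qquad 2Kc^+\le2K^2a^2+\tfrac12Kc.$$

Hence $E=\ell+2Kc$ satisfies

$$E^+\le E-a^2-\tfrac12Kc. \tag{21}$$

The quantity $E$ does not depend on the working set, and (21) holds for every $W\in\mathcal W$.

*Proof of (a) and (b).* Condition (19) implies $e_0\le\varepsilon$ and $E_0\le C\varepsilon$. Choose $\varepsilon\le1/10$ so small that $E_0\le\varepsilon_2$. Since $\ell+c\le E$, induction shows that the one-step analysis applies at every iteration. This proves (a).

Summing (21) gives

$$\sum_k a_k^2<\infty,\qquad \sum_k c_k<\infty.$$

By (20), $\pi_{k+1}/\pi_k\le K(a_k+c_k)\to0$. Since $t-\|x^*\|^2=\|x\|^2-\|x^*\|^2-\theta$, the distance from $(x^k,t_k)$ to $(x^*,\|x^*\|^2)$ lies between two positive constant multiples of $\pi_k$. This proves (b).

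*Convergence of the multipliers.* Write $W_k=W(y^k)$ and $\lambda^{k+1}=P_{W_k}\lambda^k+\zeta_k$. By (20), $\sum\|\zeta_k\|<\infty$. The sequence $\lambda^k$ is bounded, so it has a cluster point $\bar\lambda$.

Take any $\rho>0$ such that $3\rho$ is smaller than the distance from $\bar\lambda$ to each $M_W$ that does not contain it. Choose $j$ with

$$\|\lambda^j-\bar\lambda\|<\rho,\qquad \sum_{k\ge j}\|\zeta_k\|<\rho,\qquad a_k<\rho\ \text{ for } k\ge j.$$

We claim that, for $k\ge j$,

$$\|\lambda^k-\bar\lambda\|\le\|\lambda^j-\bar\lambda\|+\sum_{l=j}^{k-1}\|\zeta_l\|<2\rho.$$

If this holds for $k$, then $\operatorname{dist}(\bar\lambda,M_{W_k})<3\rho$, so $\bar\lambda\in M_{W_k}$. Hence $P_{W_k}$ does not increase the distance to $\bar\lambda$, and the claim follows for $k+1$.

As $\rho$ can be arbitrarily small, $\lambda^k\to\bar\lambda$. Moreover $\bar\lambda\in M_{W_j}$, so $\nabla_xL(x^*,\bar\lambda)=0$ and $\bar\lambda$ vanishes outside $\mathcal A$.

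*Sign of the limit.* Suppose that $\bar\lambda_i<0$. Then there is $\delta>0$ with $\lambda_i^{k+1}\le-\delta$ for all large $k$. By (13), $y_i^k<0$ for these $k$. The value $\hat y$ computed from (14) satisfies

$$\hat y\ge y_i^k+\delta/|v'(y_i^k)|.$$

It is negative, since otherwise $y_i^{k+1}$ would be positive. The iterate $y_i^{k+1}$ equals $\hat y$ or $y_i^k/4$. So the sequence increases and stays in a compact interval, on which $|v'|\le\beta$ for some $\beta$.

Consequently $|y_i^k|>\delta/\beta$, and in both cases $y_i^{k+1}-y_i^k\ge3\delta/(4\beta)$. This is impossible for a negative sequence. Thus $\bar\lambda\ge0$, and (c) is proved. ■

Theorem 3 allows the working set to change infinitely often, and it asserts nothing about the convergence of $y^k$. The choice $\kappa=1/4$ settles both points.

**Theorem 4.** *Assume the hypotheses of Theorem 3, including those on the starting point.*

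*(a) If $W_k$ is eventually constant, or if A1 or A2 holds, then $(x^k,\lambda^k,t_k)$ converges R-quadratically.*

*(b) For the power functions and $\kappa=1/4$, the set $W_k$ is eventually constant and Step 3 acts only finitely often. The whole sequence $(x^k,\lambda^k,y^k,t_k)$ converges to a solution of (6).*

**Proof.** (a) In each of the three cases, $M_{W_k}$ is eventually constant. Then (17) gives $a_{k+1}\le C\pi_k(a_k+q_k)$. Together with (20), this shows that $\chi_k=a_k+c_k$ satisfies $\chi_{k+1}\le C\chi_k^2$ for large $k$. We already know that $\chi_k\to0$. Since $\pi_k\le\chi_k$ and $\|\lambda^{k+1}-\lambda^k\|\le K\chi_k$, the error of $(x^k,\lambda^k,t_k)$ is $O(\chi_k)$.

(b) Step 3 ensures that $|y_i^k|\ge4^{-k}|y_i^0|$. If $i\in\mathcal A_0$ and $y_i^k>0$, the target satisfies $|\tau_i^k|\le K\pi_k$ by (20). Superlinear convergence gives $4^{pk}\pi_k\to0$. So, by (15), from some iteration on a positive $y_i^k$ stays positive. The signs outside $\mathcal A_0$ never change. Hence $W_k$ is eventually constant, and (a) applies.

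Fix $i$ and put $w_k=|y_i^k|$. The targets satisfy $\tau_i^k=\bar\tau+O(\chi_k)$, where $\bar\tau\ge0$ is $\bar\lambda_i$ or $g_i(x^*)$ according to the final sign of $y_i^k$.

If $\bar\tau=0$, then $\tau_i^k/w_k^p\to0$. The factor in (15) tends to $1-1/p>1/4$. So Step 3 ceases to act and $w_k\to0$.

If $\bar\tau>0$, the factor eventually exceeds $1-1/p$, and Step 3 again ceases to act. By the arithmetic-geometric mean inequality,

$$w_{k+1}=\Big(1-\frac1p\Big)w_k+\frac{\tau_i^k}{p\,w_k^{p-1}}\ge(\tau_i^k)^{1/p}.$$

Thus $\liminf w_k\ge\bar w:=\bar\tau^{1/p}$. The recursion then gives $w_{k+1}\le(1-1/p)w_k+(\bar w+o(1))/p$, whence $\limsup w_k\le\bar w$.

In both cases $w_k^p\to\bar\tau$. Therefore $y^k\to\bar y$ with $U(\bar y)=G(x^*)$ and $V(\bar y)=\bar\lambda$. ■

An admissible starting point can be computed without knowing the solution. Let

$$r(x,\lambda)=\|\nabla_xL(x,\lambda)\|+\|\min(\lambda,G(x))\|,$$

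with the minimum taken componentwise. This residual vanishes exactly at the solutions of (2).

**Corollary 1.** *Assume B and Lipschitz continuous Hessians near $x^*$, and use the power functions. Let $(x^0,\lambda^0)$ be close enough to $(x^*,\lambda^*)$, with $r_0=r(x^0,\lambda^0)>0$. Put $t_0=\|x^0\|^2-r_0$. Take any $y_i^0<0$ if $g_i(x^0)<\lambda_i^0$, and any $y_i^0>0$ otherwise. Then the hypotheses of Theorem 3 hold.*

**Proof.** By continuity, $y^0\in Y$. Let $W=W(y^0)$, and let $\lambda'$ be $\lambda^0$ with its components outside $W$ set to zero. Then $\|G_W(x^0)\|\le r_0$ and $\|\lambda'-\lambda^0\|\le r_0$, so $\|\nabla_xL(x^0,\lambda')\|\le Cr_0$.

Put $h=x^0-x^*$ and $\nu_1=(\lambda^0-P_W\lambda^0)_W\in\operatorname{range}J_*$. As $(x^0,\lambda^0)\to(x^*,\lambda^*)$,

$$\nabla_xL(x^0,\lambda')=H^*h-J_*^T\nu_1+o(\|h\|),\qquad G_W(x^0)=J_*h+o(\|h\|).$$

Now (10) gives $\|h\|\le Cr_0$. Since $\theta_0=r_0\to0$, condition (19) follows. ■

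SOSC does not imply B. The standard device of adding a quadratic penalty closes this gap.

**Corollary 2.** *Assume SOSC and Lipschitz continuous Hessians near $x^*$, and use the power functions. For all but finitely many $\gamma>0$ the following holds. If $(x^0,\lambda^0)$ is close enough to $(x^*,\lambda^*)$, then Corollary 1 applies to problem (1) with the objective*

$$f_\gamma=f+\frac\gamma2\sum_{i\in S}g_i^2,\qquad S=\Big\{i:\ g_i(x^0)\le\sqrt{r(x^0,\lambda^0)}\Big\}.$$

*The new problem has the same Lagrange multipliers at $x^*$.*

**Proof.** It is known that SOSC implies $\|x-x^*\|\le Cr(x,\lambda)$ near $(x^*,\lambda^*)$; see [7, 19]. Hence $S=\mathcal A$ for close starting points, as in [14]. Then $\nabla f_\gamma(x^*)=\nabla f(x^*)$, and $H^*$ is replaced by $H^*+\gamma G'_{\mathcal A}(x^*)^TG'_{\mathcal A}(x^*)$.

For $W\in\mathcal W$, split $T_W$ into $T_{\mathcal A}$ and its orthogonal complement. The new reduced Hessian has the form

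$$\begin{pmatrix}H_{11}&H_{12}\\ H_{21}&H_{22}+\gamma R\end{pmatrix},$$

where $R$ is positive definite, and $H_{11}$ is positive definite by SOSC. Its determinant is a polynomial in $\gamma$ with leading coefficient $\det H_{11}\det R\ne0$ (an empty block has determinant one). So B fails for only finitely many $\gamma$. ■

## 5 Test examples

The following examples are worked out by hand, with the power functions (4).

**Example 1 (A2 fails).** Minimize $x^2/2$ subject to $x\ge0$. The solution is $x^*=\lambda^*=0$. The basic method gives $x^k=\lambda^k=0$ for $k\ge1$, while $y^k=(1-1/p)^ky^0$. The full sequence converges only linearly, as one expects at a singular solution, but the slow part is confined to $y$.

The auxiliary variable is essential here. Let $\varphi\in C^2(\mathbb R^2)$ vanish exactly on the two nonnegative half-axes, and apply Newton's method to $x-\lambda=0$, $\varphi(\lambda,x)=0$. On the line $\lambda=x$ the iteration is $x^+=x-\psi(x)/\psi'(x)$, where $\psi(x)=\varphi(x,x)$.

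An estimate like (16) would give $|x^+|\le x/4$ for all small $x>0$. Then $0<\psi'/\psi\le4/(3x)$, and integration bounds $|\psi(x)|$ below by a positive multiple of $x^{4/3}$. But $\nabla\varphi(0)=0$, so $\psi(x)=O(x^2)$. Hence no such $\varphi$ admits the estimate (16).

**Example 2 (A1 fails).** Minimize $-x^2/2$ subject to $-x^2/2\ge0$. This is a version of a standard example of attraction to a critical multiplier [7]. Every $\lambda^*\ge0$ is a multiplier at $x^*=0$, and B holds unless $\lambda^*=1$. For $x\ne0$, $\lambda>1$, $y<0$ and $\sigma\ge0$, system (13) gives

$$x^+=\frac{x^3}{2\big(x^2+\sigma(\lambda-1)\big)},\qquad \lambda^+-1=(\lambda-1)\Big(1-\frac{x^+}{x}\Big),$$

and $y$ stays negative. The basic method therefore yields $x^k=2^{-k}x^0$ and $\lambda^k\to1$. Algorithm 1, started with $x^0=0.1$, $\lambda^0=2$ and $\theta_0=0.1$, yields:

| $k$ | $x^k$ | $\lambda^k$ | $\theta_k$ |
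|---|---|---|---|
| 0 | $1.0\cdot10^{-1}$ | $2.0000$ | $1.0\cdot10^{-1}$ |
| 1 | $4.2\cdot10^{-3}$ | $1.9583$ | $1.8\cdot10^{-2}$ |
| 2 | $2.1\cdot10^{-6}$ | $1.9578$ | $3.1\cdot10^{-4}$ |
| 3 | $1.6\cdot10^{-14}$ | $1.9578$ | $9.8\cdot10^{-8}$ |

**Example 3 (A1, A2 and A3 all fail).** The following problem is of the type studied in [20]:

$$\text{minimize } x_3\quad\text{subject to}\quad x_3\mp(x_1^2-x_2^2)\ge0,\quad x_3\mp2x_1x_2\ge0.$$

Feasible points satisfy $x_3\ge(x_1^2+x_2^2)/\sqrt2$, so $x^*=0$ is the unique minimizer. The multipliers form the unit simplex of $\mathbb R^4$. For each nonempty $W$ we have $T_W=\{h:h_3=0\}$, and the reduced Hessian is

$$2\begin{pmatrix}\lambda_1-\lambda_2&\lambda_3-\lambda_4\\ \lambda_3-\lambda_4&\lambda_2-\lambda_1\end{pmatrix}.$$

Its trace is zero, so no multiplier satisfies A3 or SOSC, and results that assume either do not apply. Assumption B holds unless $\lambda_1=\lambda_2$ and $\lambda_3=\lambda_4$. In particular, Theorems 3 and 4 apply at $\lambda^*=(1,0,0,0)$, where strict complementarity also fails.

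## 6 Conclusion

A singular Jacobian does not prevent the classical Newton method for a smooth reformulation of the KKT system from converging superlinearly in the primal variables. Under Assumption B and linear independence, the method of [1] needs no strict complementarity. Under Assumption B and Lipschitz second derivatives, the enlarged system (6) needs no constraint qualification either, and $(x^k,t_k)$ converges locally Q-superlinearly.

Two questions remain. We do not know whether the R-quadratic rate of Theorem 4 always holds for $\kappa=0$. Nor do we know whether SOSC alone can be handled by a fixed smooth system, without the initial active set estimate of Corollary 2.
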